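# Robust Failure of Posterior Matching via Optimal Transport in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior matching conveys a message point over a memoryless channel with feedback by repeatedly mapping the posterior back to the prior. Mesa, Ma, Gorantla and Coleman extended it to points in $\mathbb R^d$ using optimal transport maps. They asserted that the scheme achieves capacity exactly when the encoder state is ergodic, and proposed designing transport costs that guarantee this. We prove that for every $d\ge2$ and every smooth cost satisfying the standard twist and nondegeneracy conditions, there is a nonempty open set of channels on which the message point cannot be recovered even from infinitely many outputs. Here a channel is taken together with its input map, and openness refers to the $L^1$ topology on uniformly bounded likelihood ratios. For quadratic costs we prove two further results. When the message set is a cube, the scheme fails on an open set of discrete memoryless channels, each used with its capacity-achieving input. There are also channels for which the encoder state is ergodic while the limiting posterior has no atoms, so the asserted equivalence is false. The cause is that mutual information forces the decoder's maps to contract volume but leaves them free to expand length.

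**Index Terms:** feedback communication, posterior matching, optimal transport, Lyapunov exponents, ergodicity.

## I. Introduction

An encoder holds a point $W$, drawn uniformly from a bounded open convex set $\mathsf W\subset\mathbb R^d$, and has access to a memoryless channel with noiseless feedback. In a posterior matching (PM) scheme it keeps a state $\tilde W_n\in\mathsf W$, starting from $\tilde W_1=W$, and transmits $\phi(\tilde W_n)$. On learning the output $y$, it applies to its state a map $S_y$ that carries the one-step posterior to the prior. The scheme is *reliable* if the outputs determine $W$.

For $d=1$, Shayevitz and Feder [2] take $S_y$ to be the posterior distribution function. For $d\ge2$, Mesa, Ma, Gorantla and Coleman [1] take an optimal transport map. Their main theorem states that reliability, ergodicity of $(\tilde W_n)$, and achievability of every rate below capacity are equivalent. They close by asking for transport costs that ensure ergodicity, and with it capacity.

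One expects occasional failures caused by exact coincidences, such as a common fixed point of the maps $S_y$. The question that matters is whether the scheme works once such coincidences are perturbed away. We show that for $d\ge2$ it need not, for any smooth, twisted, nondegenerate cost fixed in advance.

### A. Previous and Related Work

The scalar scheme includes those of Horstein [3] and Schalkwijk and Kailath [4]. It achieves capacity under regularity and fixed-point conditions [2], and a shared random dither removes the fixed-point obstruction [5], [6]. Coleman [7] studied it through a Lyapunov exponent. The Hardy–Littlewood maximal inequality, which we also use, appears in the scalar analysis of [6].

The proof that ergodicity implies reliability in [1, Theorem V.2] has a gap. For each tail event $A$, the identity $\mathbb P(A\mid Y_{1:\infty})=\mathbb P(A)$ holds outside a null set that depends on $A$. The proof then lets $A$ depend on $Y_{1:\infty}$. A similar difficulty is well known in filtering [8], [9]. We show that the statement itself is false.

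The relation between the top Lyapunov exponent and the collapse of random diffeomorphisms is due to Le Jan [10] and to Baxendale and Stroock [11]. Section V adapts this idea to transport maps, which may be discontinuous. Isotropic gradient Brownian flows have a positive exponent precisely when $d>4$ [12], [13]. That fact suggested the present result, but dimension two needs a different mechanism.

Stability of derivatives of optimal maps under $L^1$ convergence of densities was proved in [14]. We need a version for rapidly oscillating densities, modeled on the laminates of the calculus of variations. Perturbing matrix products along Rokhlin towers is a standard device in ergodic theory; see, for example, [16].

### B. Main Contribution

We prove the following for every $d\ge2$.

- **(a)** For every smooth, twisted, nondegenerate cost, PM is unreliable on a nonempty open set of channels with input maps and uniformly bounded likelihood ratios. Finite-alphabet channels are dense in this set (Theorem VI.5).
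- **(b)** For every quadratic cost on the cube, PM is unreliable on a nonempty open set of discrete memoryless channels, used with the capacity-achieving input and the input map prescribed in [1] (Theorem VII.1).
- **(c)** For every quadratic cost, there are channels for which $(\tilde W_n)$ is ergodic and yet no countable list computed from the outputs contains $W$ with positive probability. This disproves [1, Theorems V.2 and VI.9] (Theorem VII.2).

In Sections II and III, we fix notation and describe the problem. In Section IV, we estimate the distortion of optimal maps and compute their derivatives for striped densities. In Section V, we show that expansion of tangent vectors rules out reliability. In Section VI, we construct channels with such expansion. Section VII treats quadratic costs, and Section VIII concludes.

## II. Definitions and Notations

### A. Probability Definitions

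- $\mu$ is the uniform probability measure on $\mathsf W$. Densities and $L^p$ norms are taken with respect to $\mu$. Logarithms are natural.
- $d_1$ is the Wasserstein distance of order one. Thus $d_1(\rho,\rho')\le\operatorname{diam}(\mathsf W)\|\rho-\rho'\|_1$.
- As in [1], a stationary Markov process is *ergodic* if its tail $\sigma$-algebra is trivial.

### B. Definitions for Optimal Transport Theory

**Definition II.1.** A cost $c\in C^\infty(\mathbb R^d\times\mathbb R^d)$ is *admissible* if, on $\overline{\mathsf W}\times\overline{\mathsf W}$, the mixed Hessian $c_{uv}$ is invertible and the maps $v\mapsto\nabla_uc(u,v)$ and $u\mapsto\nabla_vc(u,v)$ are injective.

These are the usual nondegeneracy and twist conditions. The *quadratic costs* $c_M(u,v)=(u-v)^TM(u-v)$ of [1], with $M\succ0$, are admissible. By compactness, an admissible cost satisfies
$$|\nabla_uc(u,v)-\nabla_uc(u,v')|\ge\kappa|v-v'|\tag{1}$$
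for some $\kappa>0$, and likewise with the variables exchanged. We fix an admissible cost and use three known facts.

- *Duality* [17, Theorems 5.10 and 10.28]. Let $\rho$ be a density bounded above and away from zero. There are potentials
$$\varphi(u)=\max_{v\in\overline{\mathsf W}}[-c(u,v)-\varphi^*(v)],\qquad \varphi^*(v)=\max_{u\in\overline{\mathsf W}}[-c(u,v)-\varphi(u)]$$
such that the unique optimal coupling of $\rho\mu$ and $\mu$ is carried by the *contact set* $\{c+\varphi+\varphi^*=0\}$. The coupling is induced by a map $S$ with an almost everywhere inverse $T$. We define $S$ and $T$ on all of $\overline{\mathsf W}$ as Borel selections from the contact set.
- *Differentiability* [17, Theorems 14.25 and 11.1]. The subdifferential of a convex function is differentiable almost everywhere. Its derivative is the absolutely continuous part of the distributional Hessian. A transport map between densities that is injective and differentiable almost everywhere satisfies the Jacobian equation.
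- *Partial regularity* [15, Theorem 1.3]. Let the subscript $0$ refer to $\rho\equiv1$. There are open sets $U,V\subset\mathsf W$ of full measure such that $S_0:U\to V$ is a smooth diffeomorphism.

The map $T_0=S_0^{-1}$ preserves $\mu$ and need not be the identity. The potentials $\varphi_0$ and $\varphi_0^*$ are smooth on $U$ and $V$. Put
$$\bar c=c+\varphi_0+\varphi_0^*\ge0,\qquad H_0(u)=\bar c_{uu}(u,S_0u)=-c_{uv}(u,S_0u)\,DS_0(u).$$
Then $H_0\succ0$ on $U$. By the twist condition, $\bar c(u,\cdot)$ vanishes only at $S_0u$ for $u\in U$, and $\bar c(\cdot,v)$ vanishes only at $T_0v$ for $v\in V$.

## III. The Message Point Feedback Communication Problem

### A. System Description

The scheme depends on the channel and on $\phi$ only through the one-step posterior densities $\rho_y$. We may take $Y$ uniform on $[0,1]$, for instance by representing an output letter as an interval of length $P_Y(y)$. This changes no posterior.

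**Definition III.1.** For $\Lambda>1$, let $\mathcal C_\Lambda$ be the set of *kernels* $\rho:[0,1]\times\mathsf W\to[1/\Lambda,\Lambda]$ satisfying
$$\int\rho_y(w)\,\mu(dw)=1,\qquad\int_0^1\rho_y(w)\,dy=1.$$
It carries the topology of $L^1(dy\times\mu)$. A kernel is *finite* if it is constant on the pieces of a product of two finite partitions.

Finite kernels describe discrete memoryless channels (DMCs) preceded by quantizers. Averaging over fine partitions shows that they are dense in $\mathcal C_\Lambda$. Put
$$\eta_\rho(w)=\int_0^1\rho_y(w)\log\rho_y(w)\,dy,\qquad I(\rho)=\int\eta_\rho\,d\mu.$$

Every kernel is an instance of the setting of [1]. Take $\phi$ to be the identity and $P_{Y|X}(dy|w)=\rho_y(w)\,dy$. Any input law $P$ has mutual information at most $\int\eta_\rho\,dP$. Hence $\mu$ achieves the capacity under the constraint $\mathbb E\,\eta_\rho(X)\le I(\rho)$, as observed in [18]. Theorem VII.1 will use no input constraint.

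Let $S_y$ and $T_y$ be the maps of Section II for $\rho_y$, selected measurably in $y$. The scheme is $\tilde W_{n+1}=S_{Y_n}(\tilde W_n)$. By induction, the $Y_n$ are i.i.d., and $\tilde W_{n+1}\sim\mu$ is independent of $Y_{1:n}$ [1, Section IV]. The posterior after $n$ outputs is therefore
$$\psi_n=G_n\#\mu,\qquad G_n=T_{Y_1}\circ\cdots\circ T_{Y_n}.$$
If $x\sim\mu$ is independent of $Y$, then $T_Yx\sim\mu$. The chain $x\mapsto T_Yx$ is the time reversal of $(\tilde W_n)$.

### B. Reliable Communication

By martingale convergence, $\psi_n$ converges weakly, almost surely, to the law $\psi_\infty$ of $W$ given $Y_{1:\infty}$. The scheme is *reliable* if $\psi_\infty=\delta_W$ almost surely. Otherwise the mean squared error of every decoder stays bounded away from zero. Reliability is part of the definition of achieving a rate in [1], so an unreliable scheme achieves no rate in that sense.

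## IV. Derivatives of Optimal Maps

### A. Distortion

Define
$$\operatorname{dis}(T,x)=\sup_{x'\ne x}\left|\log\frac{|Tx'-Tx|}{|x'-x|}\right|.$$

**Lemma IV.1.** Let the density $\rho$ take values in $[1/\Lambda,\Lambda]$. Then $S$ and $T$ are differentiable almost everywhere, $DT(Su)=DS(u)^{-1}$, and
$$DS=-c_{uv}^{-1}H,\qquad H:=D^2\varphi+c_{uu}\succeq0,\qquad|\det DS|=\rho,\tag{2}$$
with derivatives of $c$ evaluated at $(u,Su)$. Moreover, $\mu\{x:\operatorname{dis}(T,x)>t\}\le Ce^{-t}$, where $C$ depends only on $c$, $\mathsf W$ and $\Lambda$.

*Proof.* Work in a large ball containing $\mathsf W$. Choose $A$ so that every function $A|u|^2/2-c(u,v)$, $v\in\overline{\mathsf W}$, is convex there. Then $\bar\varphi=\varphi+A|u|^2/2$ is convex and Lipschitz, uniformly in $\rho$. Its Laplacian is a positive measure of bounded mass, so the maximal function $\mathcal M$ of this measure satisfies $\mu(\mathcal M>t)\le C/t$.

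Subtract from $\bar\varphi$ its tangent plane at a point $u$ of differentiability. The result is convex and nonnegative. By the divergence theorem, its mean over the sphere of radius $4r$ about $u$ is at most $Cr^2\mathcal M(u)$. Its subgradients within distance $r$ of $u$ are therefore at most $Cr\mathcal M(u)$.

If $(u',v')$ is a contact pair, then $Au'-\nabla_uc(u',v')$ is a subgradient of $\bar\varphi$ at $u'$. With (1), this gives
$$|v'-Su|\le C(1+\mathcal M(u))\,|u'-u|.\tag{3}$$
The same bound for $T$ controls $|Tx'-Tx|/|x'-x|$ from above. For the lower bound, apply (3) with $u=Tx$ and $(u',v')=(Tx',x')$, and note that $Tx$ has density at most $\Lambda$. This proves the tail estimate.

Differentiability of the subdifferential, together with (3), allows us to differentiate $\nabla\varphi(u)+\nabla_uc(u,Su)=0$ almost everywhere. The same holds for $T$. We have $H\succeq0$ because $\varphi+c(\cdot,Su)$ is minimized at $u$. The last identity in (2) is the Jacobian equation. ∎

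Distortion is subadditive under composition. Hence, for $x\sim\mu$ independent of the outputs, $G_n$ is almost surely differentiable at $x$ and
$$\|\operatorname{dis}(G_n,x)\|_{L^2}\le Cn\qquad\text{uniformly on }\mathcal C_\Lambda.\tag{4}$$

### B. Gratings

A *profile* is an increasing bi-Lipschitz map $f:\mathbb R\to\mathbb R$ such that $f-\mathrm{id}$ has period one and mean zero, and $f'$ has finitely many discontinuities per period. Put $\zeta=f^{-1}-\mathrm{id}$ and $r=1+\zeta'$. A change of variables shows that $\zeta$ also has mean zero, so it has a periodic primitive $\zeta_1$.

Fix a compact set $\mathsf K\subset U$ and a finite list of profiles. For quadratic costs, where $S_0=\mathrm{id}$ and $\bar c=c$, we also allow $\mathsf K=\overline{\mathsf W}$. Limits below are taken along a sequence whose index is suppressed.

**Definition IV.2.** A *sequence of gratings* of frequency $N\to\infty$ consists of the following data.

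- Finitely many disjoint open *cells* $Q\subset\mathsf K$, with union $\mathcal Q$, and points $w_Q\in\mathsf K$ with $\max_Q\sup_{u\in Q}|u-w_Q|\to0$.
- On each cell, a profile $f$ from the list and an affine *phase* $t(u)=Nk\cdot u+\tau$, with $|k|$ bounded above and away from zero.
- A smooth cutoff $\chi$ with values in $[0,1]$ and compact support in $\mathcal Q$, such that $\mu(\mathcal Q\setminus\{\chi=1\})\to0$, $\|\nabla\chi\|_\infty=o(N)$ and $\|D^2\chi\|_\infty=o(N^2)$.

On $Q$, put $m=bH_0(w_Q)^{-1}k$, with $b>0$ chosen so that $k\cdot m=1$. Define
$$\hat S(u)=u+N^{-1}\chi\,\zeta(t)\,m,\qquad\hat\rho=\det D\hat S=1+\chi\,(r(t)-1)+N^{-1}\zeta(t)\,m\cdot\nabla\chi.\tag{5}$$
Outside $\mathcal Q$, put $\hat S=\mathrm{id}$ and $\hat\rho=1$. Eventually $\hat S$ is increasing along each line parallel to $m$. It then maps every cell bijectively onto itself and carries $\hat\rho\mu$ to $\mu$. Write $\hat T=\hat S^{-1}$.

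For a bounded periodic function $F$ of mean zero, integration by parts along $m$ gives
$$\int_Q\chi\,F(t)\,d\mu=o(1)\,\mu(Q)\,\|F\|_\infty.\tag{6}$$
Thus the phase modulo one is asymptotically uniform and independent of the cell, in total variation.

**Lemma IV.3.** Let $\rho$ be densities with values in $[1/\Lambda,\Lambda]$ such that
$$\|\rho-\hat\rho\|_1+N^2d_1(\rho,\hat\rho)\to0.$$
Let $v\sim\mu$ and $x=T_0v$. Outside an event of probability $o(1)$, whenever $x$ lies in a cell, $Tv$ lies in the same cell and
$$|Tv-x|=O(1/N),\qquad t(Tv)=f(t(x))+o(1),$$
$$DT(v)=\big[I+(f'(t(x))-1)\,mk^T\big]DT_0(v)+o(1).$$

*Proof. Step 1: an approximate potential.* Let $g=N^{-2}b\chi\zeta_1(t)$. This is a $C^{1,1}$ function, and uniformly
$$\nabla g=N^{-1}b\chi\zeta(t)k+o(1/N),\qquad D^2g=b\chi(r(t)-1)kk^T+o(1).$$
Let $\mathsf K'\subset U$ be a compact neighborhood of $\mathsf K$. In the quadratic case take $\mathsf K'=\overline{\mathsf W}$. Since $bkk^T\preceq H_0(w_Q)$ and $\inf r>0$, the matrix $\hat H=H_0+D^2g$ is uniformly positive definite on $\mathsf K'$.

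For $x\in\mathsf K'$, put $F_x(u)=\bar c(u,S_0x)+g(u)$. This function is uniformly convex on a ball of fixed radius about $x$. On the rest of $\overline{\mathsf W}$ it exceeds a positive constant. By (5),
$$\nabla F_x(\hat Tx)=H_0(x)(\hat Tx-x)+\nabla g(\hat Tx)+o(1/N)=o(1/N).\tag{7}$$
Consequently, for some $\kappa>0$ and all $u\in\overline{\mathsf W}$,
$$F_x(u)-F_x(\hat Tx)\ge\kappa|u-\hat Tx|^2-o(N^{-2}).\tag{8}$$

*Step 2: the displacement.* For $v\in V$ define
$$\Phi(u,v)=\bar c(u,v)+g(u)-\bar c(\hat TT_0v,v)-g(\hat TT_0v).$$
This differs from $c$ by functions of one variable, so $S$ is optimal for $\Phi$. Also, $\Phi$ is uniformly Lipschitz in $u$ and vanishes when $v=S_0\hat Su$. Let $(u,\hat u)$ be a coupling that attains $d_1(\rho,\hat\rho)$. Comparison with the coupling $(u,S_0\hat S\hat u)$ gives
$$\int\Phi(u,Su)\rho\,d\mu\le o(N^{-2}).$$

In the other direction, for some $\kappa'>0$,
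$$\Phi(u,v)\ge\kappa'\,1_{\mathsf K}(u)\,|v-S_0\hat Su|^2-o(N^{-2}).$$
For $v\in S_0\mathsf K'$, this follows from (8) and the Lipschitz bounds on $\hat S$ and $S_0|_{\mathsf K'}$. For other $v$, we have $\Phi=\bar c+g$, where $g$ vanishes off $\mathsf K$ and $\bar c$ is bounded away from zero for $u\in\mathsf K$. Combining the two bounds,
$$\|S-S_0\hat S\|_{L^2(\mathsf K)}=o(1/N).\tag{9}$$

*Step 3: the derivative.* Put $p=\varphi-\varphi_0-g$. From (7), (9) and $\nabla\varphi=-\nabla_uc(u,Su)$, we get $\|\nabla p\|_{L^1(\mathsf K)}=o(1/N)$. On each cell let
$$Z=\big[H_0(w_Q)+b(\tilde r(t)-1)kk^T\big]^{-1}.$$
Here $\tilde r$ is a mollification of $r$ that converges to $r$ so slowly that $\|\nabla(\chi Z)\|_\infty\|\nabla p\|_{L^1(\mathsf K)}\to0$. The singular part of the distributional Hessian of $p$ is positive semidefinite on $\mathcal Q$. Integration by parts therefore gives $\int\chi\operatorname{tr}(ZD^2p)\,d\mu\le o(1)$. Hence
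$$\int\chi\operatorname{tr}(ZH)\,d\mu\le\int\chi\operatorname{tr}(Z\hat H)\,d\mu+o(1)=d\int\chi\,d\mu+o(1),$$
where the inequality uses (9) and the equality uses (6).

By (2), (5), (6) and (9), $\det(ZH)\to1$ boundedly in measure on $\mathcal Q$. The function $\operatorname{tr}(ZH)-d\det(ZH)^{1/d}$ is nonnegative by the arithmetic–geometric mean inequality, and its integral against $\chi$ tends to zero. So the positive semidefinite matrices $Z^{1/2}HZ^{1/2}$ have trace tending to $d$ and determinant tending to $1$ in measure. They therefore tend to $I$. By (2),
$$DS-DS_0\big[I+(r(t)-1)mk^T\big]\to0\quad\text{in measure on }\mathcal Q.\tag{10}$$

*Step 4: inversion.* Let $u=Tv$, which has density $\rho$. Apart from an event of probability $o(1)$, $u\in\mathcal Q$ implies $\chi(u)=1$ and, by (9), $x=\hat Su+o(1/N)$. Since $\|\nabla\chi\|_\infty=o(N)$, the points $u$ and $x$ then lie in the same cell.

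The events $\{u\in\mathcal Q\}$ and $\{x\in\mathcal Q\}$ both have probability $\mu(\mathcal Q)+o(1)$, so they agree up to probability $o(1)$. Finally, $t(x)=f^{-1}(t(u))+o(1)$. By (6), this gives $1/r(t(u))=f'(t(x))+o(1)$ in probability. Inverting (10) completes the proof. ∎

## V. Reliability of PM

For a fixed point $x$, with expectation over the i.i.d. outputs, define
$$\gamma_n(x)=\inf_{|e|=1}\mathbb E\log|DG_n(x)e|,\qquad\Gamma_n(\rho)=\int\gamma_n\,d\mu.$$
By (2), $\int\mathbb E\log|\det DG_n|\,d\mu=-nI(\rho)$. For $d=1$ this forces $\Gamma_n=-nI(\rho)$. For $d\ge2$ it constrains volumes only.

**Theorem V.1.** Suppose that $\rho\in\mathcal C_\Lambda$ and $\Gamma_n(\rho)>0$ for some $n$. Then the scheme is not reliable. If, in addition, $(\tilde W_i)$ is ergodic, then $\psi_\infty$ almost surely has no atoms.

*Proof.* Let $\pi_j=\mathbb E[\psi_{jn}\otimes\psi_{jn}]$. These measures converge weakly to $\pi=\mathbb E[\psi_\infty\otimes\psi_\infty]$, and all their marginals equal $\mu$. Let $G$ be an independent copy of $G_n$. If $(x,x')\sim\pi_j$, then $(Gx,Gx')\sim\pi_{j+1}$. For $x\ne x'$, put
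$$q(x,x')=\mathbb E\log\frac{|Gx-Gx'|}{|x-x'|}.$$
By (4), $|q|$ is bounded by an integrable function of $x$, and no $\pi_j$ charges the diagonal. The sequence $\int\log|x-x'|\,d\pi_j$ is finite and bounded above, and its increments are $\int q\,d\pi_j$. Thus
$$\liminf_j\int q\,d\pi_j\le0.\tag{11}$$

Because the marginals are fixed, Lusin's theorem shows that for each realization of $G$, the law of $(x,x',Gx,Gx')$ under $\pi_j$ converges weakly to its law under $\pi$. In particular, $\pi$ is stationary for $(x,x')\mapsto(Gx,Gx')$. By (4), distinct points almost surely do not merge. Hence the diagonal part $\pi^=$ and the off-diagonal part $\pi^{\ne}$ are separately stationary. An integrable difference of two identically distributed real variables has mean zero, as truncation shows. Therefore
$$\int q\,d\pi^{\ne}=0.\tag{12}$$

For $0<|x-x'|\le\delta$ we have $q(x,x')\ge\gamma_n(x)-\omega_\delta(x)$, where
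$$\omega_\delta(x)=\mathbb E\sup_{0<|x'-x|\le\delta}\left|\log\frac{|Gx'-Gx|}{|DG(x)(x'-x)|}\right|.$$
By differentiability and (4), $\omega_\delta\to0$ in $L^1$ as $\delta\to0$. For any $\delta$ with $\pi(|x-x'|=\delta)=0$,
$$0\ge\int_{|x-x'|>\delta}q\,d\pi+\int_{|x-x'|\le\delta}\big(\gamma_n(x)-\omega_\delta(x)\big)\,d\pi,$$
where we used (11), the convergence above, and the uniform integrability given by (4). Letting $\delta\to0$ and using (12), we obtain
$$\int\gamma_n\,\alpha\,d\mu\le0,\tag{13}$$
where $\alpha\mu$ is the marginal of $\pi^=$.

If the scheme were reliable, then $\alpha=1$, contradicting (13).

In general, stationarity of $\pi^=$ says that $\mathbb E[\alpha(\tilde W_{n+1})\mid\tilde W_1]=\alpha(\tilde W_1)$. The two variables $\alpha(\tilde W_{n+1})$ and $\alpha(\tilde W_1)$ have the same $L^2$ norm, so they are equal almost surely. Thus $\alpha(\tilde W_1)$ is tail measurable. Under ergodicity $\alpha$ is constant, and (13) forces $\alpha=0$. Finally, $\int\alpha\,d\mu=\mathbb E\sum_w\psi_\infty(\{w\})^2$. ∎

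## VI. Channels on Which No Rate Is Achieved

Let $d\ge2$. A posterior with very fine, high-contrast stripes acts on tangent vectors almost as a projection, while barely moving points. Such projections turn a vector through a small angle at only a second-order cost in length. We interleave them with Horstein's scalar scheme, and tilt the stripes most where that scheme tends to stretch.

### A. A Linear Model

For a unit vector $\nu$, put $A(a,\nu)=I+(a-1)\nu\nu^T$. We use the identity profile and three others.

- $f_\pm$ is the inverse of $s\mapsto s\pm\frac12\int_0^s\operatorname{sgn}\cos(2\pi t)\,dt$. On $[0,\frac12]$ these are Horstein's inverse maps for crossover probability $\frac14$. With a fair sign $\sigma$, the random map $f_\sigma$ preserves the uniform law on $\mathbb R/\mathbb Z$.
- $f_L$ is the profile with $f_L'(t)=Le^{Lt}/(e^L-1)$ on $[0,1)$. For uniform $\tau$, the variable $a=f_L'(\tau)$ has $\log a$ uniform on an interval of length $L$.

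**Lemma VI.1.** Let $a$ be as above and let $\nu$ be uniform on the unit sphere. For all vectors $v,w$ and all unit vectors $u,e$,
$$\mathbb E\log|v+aw|\ge\log|v|-\frac{\pi^2}{4L},\tag{14}$$
$$\mathbb E\log|u\cdot A(0,\nu)e|\ge-C_0(d).\tag{15}$$

*Proof.* Projecting onto $v$ gives $|v+aw|\ge|v|\,|1+\lambda a|$ for some real $\lambda$. Then (14) follows from $\int_{\mathbb R}\log^-|1-e^t|\,dt=\pi^2/4$.

For (15), write $\nu=z/|z|$ with $z$ standard Gaussian. Since $d\ge2$, the quadratic form $|z|^2(u\cdot e)-(u\cdot z)(e\cdot z)$ is not identically zero. By compactness, it has an eigenvalue bounded away from zero uniformly in $u$ and $e$. Diagonalize it, condition on the other coordinates, and use $\inf_b\mathbb E\log|z_1^2-b|>-\infty$. ∎

Let $\|s\|$ be the distance from $s$ to $\mathbb Z$. Put $\theta(s)=\theta_0$ if $\frac18<\|s\|<\frac38$, and $\theta(s)=2\theta_0$ otherwise. Let $\xi(s)$ be the unit vector in the direction of $\theta(s)e_1+e_2$. Let $\xi^\perp(s)$ be a unit vector orthogonal to it in the $(e_1,e_2)$-plane. For uniform $s$, define
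$$\beta=\mathbb E\log\big[\xi(f_\sigma s)\cdot A(f_\sigma'(s),e_1)\,\xi(s)\big].$$

The two signs contribute equally, because translation by $\frac12$ exchanges them and preserves $\theta$. For $f_+$ the possibilities are as follows.

| distance from $s$ to $\mathbb Z$ | $(0,\frac18)$ | $(\frac18,\frac3{16})$ | $(\frac3{16},\frac38)$ | $(\frac38,\frac7{16})$ | $(\frac7{16},\frac12)$ |
|---|---|---|---|---|---|
| probability | $\frac14$ | $\frac18$ | $\frac38$ | $\frac18$ | $\frac18$ |
| $f_+'(s)$ | $\frac23$ | $\frac23$ | $\frac23$ | $2$ | $2$ |
| $\theta(s)\theta(f_+s)/\theta_0^2$ | $4$ | $2$ | $1$ | $2$ | $4$ |

Therefore
$$\beta=\mathbb E\log\big(1+f_\sigma'(s)\theta(s)\theta(f_\sigma s)\big)-\mathbb E\log\big(1+\theta(s)^2\big)=\Big(\frac{31}{12}-\frac52\Big)\theta_0^2+O(\theta_0^4).$$
Fix $\theta_0\in(0,\frac12)$ so small that $\beta>0$.

The model acts on a phase $s\in\mathbb R/\mathbb Z$ and a vector in $\mathbb R^d$. Each step has a prescribed *mode*. It draws a *type* and fresh variables $\sigma,\nu,a$, all independently, and multiplies the vector by the following matrix.

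| type | probability | active mode | mixing mode | idle mode |
|---|---|---|---|---|
| bisect | $\epsilon/2$ | $A(f_\sigma'(s),e_1)$ | $I$ | $I$ |
| project | $(1-\epsilon-\epsilon^2)/2$ | $A(a,\xi^\perp(s))$ | $A(a,\nu)$ | $I$ |
| scramble | $\epsilon^2/2$ | $A(a,\nu)$ | $A(a,\nu)$ | $I$ |
| erase | $1/2$ | $I$ | $A(a,\nu)$ | $I$ |

An active bisection also replaces $s$ by $f_\sigma(s)$. No other step changes $s$.

Let $\Pi$ be a product of steps, possibly interleaved with deterministic matrices. With $\mathbb E_s$ denoting expectation from the initial phase $s$, define
$$\operatorname{gain}(\Pi)=\int_0^1\inf_{|e|=1}\mathbb E_s\log|\Pi e|\,ds.$$
Every step preserves the uniform law of $s$, so gain is superadditive under concatenation.

**Lemma VI.2.** There are $\epsilon\in(0,1/d]$ and $L$, depending only on $d$, for which the gain of $J$ consecutive active steps tends to infinity with $J$.

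*Proof.* Conditioning on the number of steps that are not erased, it suffices to prove a bound $c_1J-c_2$, with $c_1>0$, when erasures are removed.

Let $i_0$ be the time of the first scramble. It has mean $\epsilon^{-2}$, so the steps before it cost at most a constant depending on $\epsilon$ and $L$. The final vector is affine in each variable $a$. By (14), we may replace every $a$ from time $i_0$ onward by $0$, at a cost of $\pi^2/4L$ each.

Let $v_i$ be the resulting vectors, and let $\bar v_i$ be their components in the $(e_1,e_2)$-plane. Put $X_i=\log(|\bar v_i|/|v_{i-1}|)$ at scrambles and $X_i=\log(|\bar v_i|/|\bar v_{i-1}|)$ at other steps. On $\{i_0\le J\}$,
$$\log|v_J|-\log|v_{i_0-1}|\ge\sum_{i=i_0}^JX_i.$$

Condition on the initial phase and on all types and signs. We claim that each $X_i$ has mean at least $-C$, where $C$ depends only on $d$ and $\theta_0$. A bisection has $X_i\ge\log\frac23$, and a scramble is covered by (15).

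For a projection, let $j<i$ be the last step that was not a bisection. Let $\Delta$ be the product of the intervening bisections, restricted to the plane. It is a positive diagonal matrix, and
$$e^{X_i}=\frac{|\xi\cdot\Delta\bar v_j|}{|\Delta\bar v_j|},$$
where both planar coordinates of $\xi$ are at least $\theta_0/2$. There are two cases.

- If step $j$ was a projection, the two coordinates of $\Delta\bar v_j$ have the same sign. Hence $e^{X_i}\ge\theta_0/2$.
- If step $j$ was a scramble, then $e^{X_i}\ge(\theta_0/2)|u\cdot v_j|/|v_{j-1}|$ with $u=\Delta\xi/|\Delta\xi|$. The vector $u$ does not depend on the direction drawn at step $j$, so (15) applies.

This proves the claim.

Most terms can be computed exactly. A projection that directly follows a projection has $X_i=0$. In a pattern project–bisect–project, the last two terms sum to the logarithm in the definition of $\beta$. The expected number of these patterns after $i_0$ is $(\epsilon-O(\epsilon^2))J-O_\epsilon(1)$.

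Every remaining step is a scramble, a bisection not flanked by two projections, or a projection directly following one of these. Their expected number is $O(\epsilon^2)J+O(1)$.

None of these bounds depends on the initial vector. Integrating over the initial phase, the gain is at least
$$\Big(\beta\epsilon-C'\epsilon^2-\frac{\pi^2}{4L}\Big)J-O_{\epsilon,L}(1),$$
with $C'$ independent of $\epsilon$ and $L$. Choose $\epsilon$ small, and then $L$ large. ∎

Fix these parameters. Let $\Lambda_0=\Lambda_0(d)\ge2$ be strictly larger than $\sup r$ and $\sup 1/r$ for all four profiles.

### B. Scheduling Along an Orbit

For a general cost, derivatives of $T_0$ appear between the steps. The next lemma shows that they cannot prevent growth.

**Lemma VI.3.** There is $n_0=n_0(d)$ with the following property. For any $p\ge n_0$ and any matrices $R_1,\dots,R_p$ with $|\det R_i|=1$, modes can be assigned to steps $A_1,\dots,A_p$ so that $\operatorname{gain}(R_pA_p\cdots R_1A_1)\ge1$.

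*Proof.* If $|\det R|=1$, then $\|R\|\ge1$ and $\|R^{-1}\|\le\|R\|^{d-1}$. By Lemma VI.1, a mixing step followed by $R$ has gain at least
$$\Big(1-\frac\epsilon2\Big)\log\|R\|-\frac\epsilon2(d-1)\log\|R\|-C_1\ge\frac12\log\|R\|-C_1,\tag{16}$$
where $C_1=C_0+\pi^2/4L$. Fix $J\ge2$ such that $J$ active steps have gain at least $2C_1+2$. Put $F_j=R_{j-1}\cdots R_1$ for $2\le j\le n_0$.

Suppose that $\frac12\log\|F_j\|\ge2C_1+1$ for some $j$. Make steps $1$ and $j$ mixing and all others idle. By (16), the gain is at least $1$.

Otherwise all $F_j$ lie in a fixed compact set of invertible matrices. For large $n_0$, the pigeonhole principle gives indices $j_1<\dots<j_{J+1}$ for which every $F_{j_{i+1}}F_{j_i}^{-1}$ is as close to $I$ as we wish. The step matrices and their inverses are bounded, so inserting these matrices changes the gain of $J$ active steps by at most $1$. Make steps $j_1,\dots,j_J$ active, steps $1$ and $j_{J+1}$ mixing, and all others idle. The gain is at least $-C_1+(2C_1+1)-C_1=1$. ∎

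### C. Construction of the Channel

Fix $\Lambda\ge\Lambda_0$, a horizon $n$, and $\delta>0$.

*Towers.* A tower of height $p$ is a disjoint family $E,T_0E,\dots,T_0^{p-1}E$. Call it *closed* if $T_0^p=\mathrm{id}$ and $DT_0^p=I$ on $E$. Choose finitely many disjoint towers with compact bases and total measure at least $1-\delta$, each of which is closed or has height at least $\max(n/\delta,n_0)$. We require the orbits of their points to stay in $U\cap V$, which excludes only a null set.

Such towers exist. On the aperiodic part of $T_0$, use Rokhlin's lemma. On the set of points of least period $p$, take a fundamental domain and note that $DT_0^p=I$ at density points. Keep finitely many periods and shrink the bases to compact sets.

*Cells and phase.* Let $h\to0$ through reciprocals of integers, and put $K=h^{-3/2}$. For each open grid cube $Q^0$ of side $h$ whose closure meets a base $E$, choose $z\in E\cap\overline{Q^0}$. Form the *column* of cells $Q=T_0^\ell Q^0$, $0\le\ell<p$, and put $w_Q=T_0^\ell z$. For small $h$, all cells are disjoint and lie in a fixed compact set $\mathsf K\subset U$. On $Q$ define
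$$s(x)=K\,e_1\cdot[DT_0^\ell(z)]^{-1}(x-w_Q).$$

Let $Q^+$ be the next cell in the column, taken cyclically in a closed tower. Linearization errors are $O(h^2)=o(1/K)$. Hence, outside a set of measure $o(1)$, if $x\in Q$ and $Q^+$ exists, then
$$T_0x\in Q^+,\qquad s(T_0x)=s(x)+o(1).\tag{17}$$

*Frames and modes.* Choose a matrix $B_Q$ such that $|\det B_Q|=1$, $B_Q^TB_Q$ is proportional to $H_0(w_Q)$, and $B_Q^Te_1$ is parallel to $\nabla s$ on $Q$. A grating with $k$ parallel to $B_Q^T\nu$ then satisfies
$$B_Q\,mk^TB_Q^{-1}=\nu\nu^T.\tag{18}$$
Put $R_Q=B_{Q^+}DT_0(w_Q)B_Q^{-1}$, so that $|\det R_Q|=1$.

Cut each column of height at least $n_0$ into *blocks* of length between $n_0$ and $2n_0$, and assign modes to their cells by Lemma VI.3. A shorter column is closed, and its matrices $R_Q$ multiply to $I$ around the cycle. Make its bottom cell active and the others idle, and regard $J$ turns around it as a block. Every block now has gain at least $1$ and length at most $n_1=Jn_0$.

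*The kernel.* The output $y$ consists of a type, a sign $\sigma$, a direction $\nu$ and a uniform $\tau\in[0,1)$. These are independent and distributed as in the linear model. Let $\hat\rho_y$ be the density (5) of the following grating.

- For the bisect type, use frequency $K$, the cells $Q$, and the phase $s$. Use the profile $f_\sigma$ on active cells and the identity elsewhere. On each base cube take a cutoff with a boundary layer of width $h^{5/4}$, and transport it up the column by $T_0$.
- For the other types, cut each cell along the hyperplanes where $\xi(s(x))$ jumps, keeping the point $w_Q$. Choose one cutoff for these subcells. Then choose a frequency $N$ large enough for Definition IV.2, with $N/K\to\infty$. Where the table prescribes $A(a,\nu')$, use the profile $f_L$ and the phase $N(B_Q^T\nu')\cdot x+\tau$. Elsewhere use the identity profile.

Averaging (5) over $\sigma$ in the first case, or over $\tau$ in the second, gives exactly $1$. Thus $\hat\rho\in\mathcal C_\Lambda$ for small $h$.

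**Lemma VI.4.** One can choose $n$ and $\delta$ so that $\liminf_{h\to0}\Gamma_n(\rho)>0$ for every sequence of kernels $\rho\in\mathcal C_\Lambda$ satisfying
$$\int_0^1\Big(\|\rho_y-\hat\rho_y\|_1+N^2d_1(\rho_y,\hat\rho_y)\Big)dy\to0.\tag{19}$$

*Proof.* Let $x_0\sim\mu$ and $x_i=T_{Y_i}x_{i-1}$, with i.i.d. outputs independent of $x_0$. The composition $G=T_{Y_n}\circ\cdots\circ T_{Y_1}$ has the law of $G_n$. Call a cell $Q_0$ *good* if it has $n$ successors $Q_1,\dots,Q_n$. The good cells have total measure at least $1-2\delta$.

Lemma IV.3 holds along every sequence of outputs for which the integrand in (19) tends to zero. Its conclusions therefore hold in probability for a random output. They apply at every step, since $x_{i-1}\sim\mu$ is independent of $Y_i$.

We couple this process with the linear model. Use the same types, signs and directions. Let $a_i$ be $f_L'$ evaluated at the phase of the frequency-$N$ grating of $Y_i$ at $T_0x_{i-1}$. If that grating is absent or has the identity profile there, let $a_i=f_L'(\tau_i)$. The fresh uniform summand $\tau_i$ ensures that these variables have exactly the joint law required by the model, independently of $x_0$.

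On the event that $x_0$ lies in a good cell $Q_0$, start the model at $s_0=s(x_0)$ and give step $i$ the mode of $Q_i$. Write $s_i$ and $A_i$ for its phases and matrices. By (6), $s_0$ is asymptotically uniform and independent of $Q_0$. So each $s_i$ is unlikely to be near a discontinuity of $\xi$ or $f_\pm'$.

Induction using Lemma IV.3, (17) and (18) now shows that, in probability, $x_i\in Q_i$, $s(x_i)-s_i\to0$ modulo one, and
$$DG(x_0)-B_{Q_n}^{-1}A_nR_{Q_{n-1}}A_{n-1}\cdots R_{Q_1}A_1R_{Q_0}B_{Q_0}\to0.\tag{20}$$
Here we used that a frequency-$N$ grating changes $s$ by only $O(K/N)$.

The product $\Pi$ in (20) and its inverse are bounded uniformly in $h$. Hence $\sup_{|e|=1}\big|\log|DG(x_0)e|-\log|\Pi e|\big|$ tends to zero in probability on the good cells. By (4), it does so in $L^1$. The integral of $\gamma_n$ over the good cells is therefore
$$\sum_{Q_0\text{ good}}\mu(Q_0)\operatorname{gain}(\Pi)+o(1).$$

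Each product $\Pi$ contains at least $n/n_1-3$ complete blocks, together with $O(n_1)$ other factors. Each other factor $F$ costs at most $\log\|F^{-1}\|$. Since $H_0=-c_{uv}DS_0$, this cost is bounded by constant multiples of
$$1+\log\|DS_0\|+\log\|DS_0^{-1}\|$$
at the relevant points $w_Q$. This function is continuous on $U$ and is integrable by Lemma IV.1. Cells in a column have equal measure, so the total cost of the other factors is at most $C_2+o(1)$, with $C_2$ independent of $n$ and $\delta$.

Outside the good cells, use (4) and the Cauchy–Schwarz inequality. Altogether, for $n\ge3n_1$,
$$\liminf_{h\to0}\Gamma_n(\rho)\ge(1-2\delta)\Big(\frac n{n_1}-3\Big)-C_2-C_3\,n\sqrt\delta,$$
where $C_3$ is also independent of $n$ and $\delta$. Choose $n$ large, and then $\delta$ small. ∎

These lemmas give the main theorem.

**Theorem VI.5.** Let $d\ge2$ and $\Lambda\ge\Lambda_0(d)$. Let $\mathsf W\subset\mathbb R^d$ be bounded, open and convex, and let $c$ be any admissible cost. There is a nonempty open set $\mathcal O\subset\mathcal C_\Lambda$ such that every $\rho\in\mathcal O$ has the following properties:

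1. $I(\rho)>0$, and $\Gamma_n(\rho)>0$ for some $n$.
2. The PM scheme built from the $c$-optimal maps is not reliable. In particular,
$$\inf_j\ \mathbb E\big|W-\mathbb E[W\mid Y_{1:j}]\big|^2>0.$$

Finite kernels are dense in $\mathcal O$.

*Proof.* Take any sequence satisfying (19), for instance $\hat\rho$ itself. Perturbing its terms by at most $N^{-3}$ in $L^1$ preserves (19). By Lemma VI.4, for all small $h$, we therefore have $\Gamma_n>0$ on the whole open ball of radius $N^{-3}$ about the corresponding term.

Let $\mathcal O$ be one such ball. The only kernel with $I(\rho)=0$ is $\rho\equiv1$. It does not belong to $\mathcal O$, because its maps are deterministic and preserve volume, which gives $\Gamma_n\le0$. Theorem V.1 gives property 2. ∎

## VII. Applications and Examples

In this section $c=c_M$ is a quadratic cost, as in the construction of [1].

### A. Discrete Memoryless Channels on a Grid

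The brain-computer interface example of [1] divides a square into four quadrants and transmits the quadrant containing the state. We use the same arrangement with a finer grid.

**Theorem VII.1.** Let $d\ge2$, $\mathsf W=(0,1)^d$ and $M\succ0$. For some integer $q$ and some finite output alphabet, there is a nonempty open set of DMCs with the following properties. The inputs are the centers of the $q^d$ grid cubes. Each channel has positive capacity and a unique capacity-achieving input $P_X^*$. If $\phi$ is the $c_I$-optimal map from $\mu$ to $P_X^*$ and the maps $S_y$ are $c_M$-optimal, then PM is not reliable.

*Proof.* Here $T_0=\mathrm{id}$, so we may use one closed tower of height one with base $\overline{\mathsf W}$. All cells are active. Represent the erasures by $y\in[\frac12,1]$, where $\hat\rho_y\equiv1$. We will modify $\hat\rho$ so that $\eta_\rho$ becomes constant.

Where both cutoffs equal one, $\eta_{\hat\rho}$ equals a constant $\eta_*$ depending only on $d$. By (5) and convexity of $x\log x$, we have $\eta_{\hat\rho}\le\eta_*+o(1)$ everywhere.

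Let $\kappa_p(\lambda)$ be the divergence of $\lambda\delta_1+(1-\lambda)\mathrm{Unif}$ from $\mathrm{Unif}$ on $p$ letters. It is continuous and strictly increasing in $\lambda$, and $\kappa_p(\frac12)\to\infty$ as $p\to\infty$. Fix $p$ with $\kappa_p(\frac12)\ge4(\eta_*+1)$, and take $\Lambda>\max(\Lambda_0,p)$.

For $q$ a multiple of $p$, group the grid cubes into *bars* of $p$ consecutive cubes. Average $\hat\rho$ over products of a bar and a small interval in $[0,\frac12]$. Choose the partitions so that both the $L^1$ error and $1/q$ are at most $N^{-3}$. Let $\eta$ be the divergence function of the averaged kernel. Jensen's inequality gives $\eta\le\eta_*+o(1)$, and $\int\eta\,d\mu\to\eta_*$. So the deficit $\max\eta-\eta$ is constant on bars and has integral tending to zero.

Choose $\lambda(w)\in[0,\frac12]$ so that $\frac14\kappa_p(\lambda(w))$ equals the deficit. Then $\int\lambda\,d\mu\to0$. Split $[\frac12,\frac34]$ into $p$ equal intervals, and on the $i$th put
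$$\rho_y(w)=1+\lambda(w)\big(p\,1\{w\text{ lies in the }i\text{th cube of its bar}\}-1\big).$$
These densities tend to $1$ in $L^1$. They give each bar its uniform mass, so $d_1(\rho_y,1)=O(1/q)$.

Split $[\frac34,1]$ into $q^d$ equal intervals, one for each cube, and put
$$\rho_y(w)=1-q^{-d}+1\{w\text{ lies in that cube}\}.$$
These outputs add the same amount to $\eta$ at every input. They also make the rows of the channel matrix linearly independent.

The resulting finite kernels satisfy (19). For small $h$, the proof of Theorem VI.5 places them in an open set of unreliable kernels. Since $\eta_\rho$ is constant, the uniform input achieves the unconstrained capacity. The capacity-achieving output law is always unique, so independence of the rows makes the optimal input unique. The optimal map $\phi$ is the grid quantizer.

Nearby channel matrices also have independent rows. Their optimal inputs are therefore unique and, by compactness, close to uniform. Their maps $\phi$ are close in measure to the grid quantizer [17, Corollary 5.23]. Hence their kernels lie in the same open subset of $\mathcal C_\Lambda$. ∎

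### B. Ergodicity Without Reliability

**Theorem VII.2.** Let $d\ge2$ and $c=c_M$, and let $\mathcal O$ be as in Theorem VI.5. For a dense set of kernels in $\mathcal O$, the process $(\tilde W_n)$ is ergodic and $\psi_\infty$ almost surely has no atoms.

*Proof.* By Theorem V.1, it suffices to show that ergodic kernels are dense.

Choose $\chi_j\in C_c^\infty(\mathsf W)$ so that the interiors of the sets $\{\chi_j=1\}$ cover $\mathsf W$. For $|z|\le1$ put
$$T_{j,z}(x)=x+\lambda_jM^{-1}\nabla\big(\chi_j(x)\,z\cdot x\big).$$
Take $\lambda_j>0$ small. Then $T_{j,z}$ is a diffeomorphism of $\mathsf W$, and $MT_{j,z}$ is the gradient of a convex function. Hence $T_{j,z}$ is $c_M$-optimal. We may also assume that the density $\rho_{j,z}$ of $T_{j,z}\#\mu$ takes values in $[\frac12,\frac32]$.

Define a kernel by drawing $j\ge1$ with probability $2^{-j}$, drawing $z$ uniformly from the unit ball, and choosing between $\rho_{j,z}$ and $2-\rho_{j,z}$ with a fair coin. Given any kernel in $\mathcal O$, compress its output interval slightly and place this new kernel on the remainder. The change can be made arbitrarily small in $L^1$.

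Let $P$ be the transition law of $x\mapsto T_Yx$ for the resulting kernel. Every point of $\mathsf W$ has a neighborhood $O$ and a constant $b>0$ such that $P(x,\cdot)\ge b\,\mu|_O$ for all $x\in O$. Since $\mathsf W$ is connected, $P$ is $\mu$-irreducible and aperiodic. Such a chain, with invariant probability $\mu$, converges to $\mu$ in total variation from almost every starting point [20, Theorem 4].

Thus the law of $(\tilde W_1,\tilde W_n)$ tends to $\mu\otimes\mu$ in total variation. By stationarity and the Markov property, every tail event is independent of every initial segment of $(\tilde W_n)$. The tail is therefore trivial. ∎

The maps $S_y$ here are homeomorphisms of $\mathsf W$ by Caffarelli's theorem [19]. With the input constraint of Section III, these schemes meet all the assumptions of [1, Theorems V.2 and VI.9] and contradict both conclusions.

### C. Nearly Useless Channels in Dimension Five and Higher

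**Example VII.3.** For $d\ge5$ and a quadratic cost on the cube, Theorem VI.5 holds for every $\Lambda>1$. Use only scramble outputs, and replace $f_L$ by a profile $f$ whose derivative is nonconstant and close to $1$. Each step then has gain $\int_0^1g_d(f'(t))\,dt$, where
$$g_d(a)=\tfrac12\,\mathbb E\log\big(1+(a^2-1)\nu_1^2\big),\qquad g_d(1)=0,\qquad g_d''(1)=\frac{d-4}{d(d+2)}.$$
This gain is positive by Jensen's inequality, so the conclusion of Lemma VI.2 holds. All cells are active, and the proof of Lemma VI.4 applies unchanged. The factor $d-4$ is the one found for isotropic gradient flows in [12], [13].

## VIII. Discussion and Conclusion

In one dimension, information gained and length contracted are the same quantity. In higher dimensions, the inverse transport maps can contract volume at the rate of the mutual information while stretching and folding the posterior indefinitely. We have shown that every admissible cost does so on an open set of channels. For quadratic costs, ergodicity of the encoder state does not detect the failure, because it concerns the motion of one point and reliability concerns the motion of two.

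The channels constructed here depend on the cost and have large alphabets. The theorems do not decide the behavior of particular small channels, such as the four-quadrant example of [1]. They also do not cover costs tuned to a given channel, nonsmooth costs, or degenerate limits such as the Knothe–Rosenblatt map. Any optimal transport rule that is reliable on a dense set of channels must either depend on the channel or leave the class of smooth, twisted, nondegenerate costs.
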